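\documentclass[12pt,leqno]{article}
\usepackage{latexsym,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Op}{{\cal O}_p}
\newcommand{\tod}{\stackrel{\cal D}{\longrightarrow}}
\newcommand{\ind}[1]{{\bf 1}_{[#1]}}
\newenvironment{pf}{\noindent{\bf Proof}\\}{\hfill$\Box$\medskip}

\begin{document}
\title{All Limit Laws of Empirical Kurtosis Minus Squared Skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klaassen and van Es showed that the empirical version of kurtosis minus squared skewness is asymptotically normal for i.i.d.\ observations with a finite eighth moment. We determine all nondegenerate limit laws of this statistic, under arbitrary centering and scaling, and all distributions that lead to them. No moment or tail assumption is made beforehand. The limits are the normal law, certain Gaussian quadratic forms, the totally right-skewed stable laws with index in $[1/2,2)$, and a two-parameter family of bounded laws. In particular, the eighth moment is necessary for a nondegenerate limit at rate $\sqrt n$. The associated test of unimodality needs much less: it keeps its asymptotic level under a finite mean, while moments of lower order do not suffice.
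\end{abstract}

\section{Introduction}

Sample skewness and kurtosis are often computed from heavy-tailed data, such as financial returns; see \cite{Cristelli} and \cite{Karagiorgis}. For a random variable $X$ with mean $\mu$, variance $\sigma^2>0$ and finite fourth moment, write
\[
Y=\frac{X-\mu}{\sigma},\qquad \tau=EY^3,\qquad \kappa=EY^4,\qquad \Delta=\kappa-\tau^2 .
\]
Pearson's inequality states $\Delta\ge1$, with equality only for two-point distributions. For unimodal distributions $\Delta\ge189/125$ was proved in \cite{Mokveld}.

Let $T_n$ be the value of $\Delta$ at the empirical distribution of an i.i.d.\ sample of size $n$. The main result of Klaassen and van Es \cite[Theorem 2.1]{KvE} is
\begin{equation}\label{KvE}
EX^8<\infty\quad\Longrightarrow\quad\sqrt n\,(T_n-\Delta)\tod{\cal N}(0,\varsigma^2),
\end{equation}
with an explicit variance $\varsigma^2\geq 0$. They derive a test of unimodality from it. Our main result, Theorem \ref{main}, gives necessary and sufficient conditions for the existence of constants $a_n>0$ and $b_n$ and a nondegenerate random variable $G$ with
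\begin{equation}\label{conv}
(T_n-b_n)/a_n\tod G,
\end{equation}
and it identifies $G$ in every case.

Sufficient conditions are known for several related statistics. Sample central moments with vanishing limit variance are studied in \cite{Afendras}, and statistics built from the first two moments of heavy-tailed data in \cite{Omey}. Limits of the sample kurtosis under regularly varying tails appear in \cite{Cohen} and \cite[Example 4.8]{Matsui}. The sufficiency half of Theorem \ref{main} is of the same nature as these results. Our main contribution is the necessity half, in which regular variation is a conclusion.

The model for such a converse is the conjecture of \cite{Logan} on Student's statistic. It was proved in \cite{Gine} for the standard normal limit and in \cite{Chistyakov} in general. Recent converses for triangular arrays and for Hotelling's statistic are given in \cite{Li} and \cite{Wang}, and converses for ratios of jumps of subordinators in \cite{Kevei}. These theorems do not apply to (\ref{conv}). The constants $a_n$ and $b_n$ are unknown, and $T_n$ is a difference of two self-normalized terms whose leading contributions from the largest observation cancel. We are not aware of an earlier converse to (\ref{KvE}).

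Section \ref{estimator} states the classification. Section \ref{infinite} reduces $T_n$ to a simpler statistic when the variance is infinite. In Section \ref{unimodality} we find the moment order needed for the test of unimodality. The proof of Theorem \ref{main} is in Section \ref{proofs}.

\section{Limit laws of the empirical moments estimator}\label{estimator}

Let $X,X_1,X_2,\dots$ be i.i.d., let $P_n$ denote averaging over the first $n$ observations, and put
\[
m_k=P_nX^k,\qquad M_k=P_n(X-m_1)^k,\qquad T_n=\frac{M_4}{M_2^2}-\frac{M_3^2}{M_2^3},\qquad H(x)=P(|X|>x).
\]
We set $T_n=1$ if $M_2=0$. Throughout, $X$ is not concentrated on two points, since otherwise $T_n=1$ identically. Least squares regression of $X^2$ on $1$ and $X$ gives
\begin{equation}\label{ls}
T_n-1=M_2^{-2}\min_{a,b}P_n(X^2-aX-b)^2 .
\end{equation}

Assume $EX^8<\infty$ for the moment, and replace $X$ by $Y$, which leaves $T_n$ unchanged. Put
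\[
\delta=\Delta-1>0,\quad \chi(y)=y^2-\tau y-1,\quad \psi(y)=\chi^2(y)-\delta(2y^2-1),\quad \varsigma^2=E\psi^2(Y).
\]
Then $\chi(Y)$, $Y\chi(Y)$ and $\psi(Y)$ have mean zero, and $E\chi^2(Y)=\delta$. The minimum in (\ref{ls}) equals $P_n\chi^2-(P_n\chi)^2-(P_nY\chi)^2+\Op(n^{-3/2})$. Subtracting $\delta M_2^2=\delta(m_2-m_1^2)^2$ we obtain
\begin{equation}\label{second}
M_2^2(T_n-\Delta)=P_n\psi+2\delta m_1^2-\delta(m_2-1)^2-(P_n\chi)^2-(P_nY\chi)^2+\Op(n^{-3/2}).
\end{equation}
The first term yields (\ref{KvE}). The quadratic terms take over if $\varsigma=0$.

For very heavy tails another functional appears. For a square summable family $(x_j)$ of real numbers let
\begin{equation}\label{R}
S_k=\sum_jx_j^k,\qquad R=\frac{S_2S_4-S_3^2}{S_2^3},
\end{equation}
with $R=0$ if $S_2=0$. For $0<\alpha<2$ and $0\le p\le1$ define the measure $\nu_{\alpha,p}$ on $\mathbb R\setminus\{0\}$ by
\[
\nu_{\alpha,p}(x,\infty)=px^{-\alpha},\qquad \nu_{\alpha,p}(-\infty,-x)=(1-p)x^{-\alpha},\qquad x>0.
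\]
Let $R(\alpha,p)$ be the value of $R$ at the points of a Poisson process with this intensity.

\begin{theorem}\label{main}
There exist $a_n>0$, $b_n$ and a nondegenerate $G$ satisfying (\ref{conv}) if and only if one of the following conditions holds.
\begin{itemize}
\item[(a)] $EX^8<\infty$ and $\varsigma>0$.
\item[(b)] $EX^8<\infty$ and $\varsigma=0$.
\item[(c)] $EX^8=\infty$ and $x\mapsto EX^8\ind{|X|\le x}$ is slowly varying.
\item[(d)] $H$ is regularly varying with index $-\alpha$, where $2\le\alpha<8$.
\item[(e)] $H$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, and $P(X>x)/H(x)$ has a limit $p$ as $x\to\infty$.
\end{itemize}
In case (a) the limit is given by (\ref{KvE}). In case (b), $X$ takes three or four values and
\[
n(T_n-\Delta)\tod2\delta N_1^2-\delta N_2^2-N_3^2-N_4^2,
\]
where $(N_1,\dots,N_4)$ is centered normal with the covariance matrix of $(Y,Y^2,\chi(Y),Y\chi(Y))$.

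In case (c), $G$ is normal. In case (d), it is stable with index $\alpha/4$ and totally skewed to the right. In both cases there are constants $\sigma_n$ with $M_2/\sigma_n^2\to1$ in probability, and if $(\sum_{i\le n}(X_i-\mu)^4-A_n')/A_n\tod G$, then (\ref{conv}) holds with $a_n=A_n/(n\sigma_n^4)$ and suitable $b_n$.

In case (e), $T_n/n\tod R(\alpha,p)$.
\end{theorem}

By the convergence of types theorem, $G$ is unique up to location and scale, and $a_n$ is unique up to a factor with a positive finite limit. Note that the two tails have to be balanced in (e), but not in (d).

Case (b) does occur. Give the points $-1,0,1$ the masses $(2-\sqrt3)/6$, $1/3$, $(2+\sqrt3)/6$. Then $Y=\sqrt3X-1$, $\tau=-1$ and $\kappa=3$, and $\psi(y)=(y^2-1)(y^2+2y-2)$ vanishes at all three values of $Y$.

In case (c) we have $A_n/\sqrt n\to\infty$, and in case (d) we have $a_n=n^{4/\alpha-1+o(1)}$. So $a_n$ is of order $n^{-1/2}$ in case (a) only. The limits in (b), (d) and (e) are not normal. Hence Theorem \ref{main} contains the following converse and extension of (\ref{KvE}).

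\begin{theorem}
The sequence $\sqrt n(T_n-b_n)$ has a nondegenerate limit law for some $b_n$ if and only if $EX^8<\infty$ and $\varsigma>0$. The statistic $T_n$ is asymptotically standard normal under some centering and scaling if and only if $EX^8\ind{|X|\le x}$ is slowly varying and $X$ does not fall under (b).
\end{theorem}

\section{Infinite variance}\label{infinite}

The functional (\ref{R}) can be written as
\begin{equation}\label{R2}
R=S_2^{-3}\sum_{i<j}x_i^2x_j^2(x_i-x_j)^2=S_2^{-2}\min_a\sum_jx_j^2(x_j-a)^2 .
\end{equation}
Order the points so that $|x_1|\ge|x_2|\ge\cdots$, and put
\[
\Theta=\sum_{j\ge2}\Big(\frac{x_j}{x_1}\Big)^2,\qquad Z=\sum_{j\ge2}\Big(\frac{x_j}{x_1}\Big)^2\Big(1-\frac{x_j}{x_1}\Big)^2\le4\Theta .
\]
By keeping only $i=1$ in (\ref{R2}), by taking $a=x_1$, and by taking $a=0$, we get
\begin{equation}\label{bounds}
\frac Z{(1+\Theta)^3}\le R\le\frac Z{(1+\Theta)^2},\qquad R\le\frac1{1+\Theta}\le1 .
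\end{equation}
Let $R_n$ be the value of $R$ at $X_1,\dots,X_n$.

\begin{lemma}\label{uncenter}
If $EX^2=\infty$, then $(T_n-1)/(nR_n)\to1$ almost surely. If $E|X|<\infty$ and $EX^4=\infty$, then $T_n\to\infty$ almost surely.
\end{lemma}

\begin{pf}
Let $EX^2=\infty$ and let $\|\cdot\|_n$ be the norm of $L^2(P_n)$. Consider $f=aX+bX^2$ with $a^2+b^2=1$. As $y\to\infty$, $Ef^2\ind{|X|\le y}$ increases to infinity, uniformly in $(a,b)$ by Dini's theorem. The strong law therefore gives $\inf_f\|f\|_n\to\infty$. Since
\[
|P_nf|\le y+y^2+\|f\|_n\big(P_n\ind{|X|>y}\big)^{1/2}
\]
for every $y>0$, it follows that $\sup_f|P_nf|/\|f\|_n\to0$. So the distances in $L^2(P_n)$ from the constant $1$ to the span of $X,X^2$ and to the span of $X$ both tend to $1$. In terms of Gram determinants,
\[
T_n-1=\frac{{\rm Gram}(1,X,X^2)}{{\rm Gram}(1,X)^3}\sim\frac{{\rm Gram}(X,X^2)}{{\rm Gram}(X)^3}=nR_n .
\]
With $\hat a=m_3/m_2$ and $f_n=X^2-\hat aX$ we have $nR_n=\|f_n\|_n^2/m_2^2$. By the above, both $\hat a$ and $P_nf_n$ are $o(\|f_n\|_n)$. If $E|X|<\infty$, then $m_2=P_nf_n+\hat am_1=o(\|f_n\|_n)$, and $T_n\to\infty$.

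Finally let $EX^2<\infty=EX^4$. Then $m_4\to\infty$, and $|m_3|\le y^3+(m_4P_nX^2\ind{|X|>y})^{1/2}$ shows $m_3^2=o(m_4)$. Hence $T_n\sim m_4/\sigma^4\to\infty$.
\end{pf}

\section{Unimodality}\label{unimodality}

By \cite{Mokveld}, a unimodal distribution with finite fourth moment has $\Delta>189/125$ unless it is an affine image of BIU(1/2), the equal mixture of an atom at $0$ and the uniform distribution on $(0,1)$. In that case $\Delta=189/125$, and $\varsigma$ takes the value $\varsigma_0\approx1.0385$ computed in \cite{KvE}. The test of \cite{KvE} rejects unimodality at level $\ell\in(0,1)$ if
\begin{equation}\label{test}
T_n\le\frac{189}{125}-\frac{\varsigma_0}{\sqrt n}\,\Phi^{-1}(1-\ell).
\end{equation}
It is justified there under a finite eighth moment. As in \cite{KvE}, the next result concerns a fixed distribution; no uniformity is claimed.

\begin{theorem}
For every unimodal distribution with finite mean, the probability of (\ref{test}) tends to $\ell$ in the BIU(1/2) case and to $0$ otherwise. There is a unimodal distribution with $E|X|^s<\infty$ for all $0<s<1$ under which this probability has upper limit at least $1/e$, whatever the level. There is also a unimodal distribution under which it tends to $1$.
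\end{theorem}

\begin{pf}
The first statement follows from (\ref{KvE}) in the BIU(1/2) case, from the strong law in the other cases with $EX^4<\infty$, and from Lemma \ref{uncenter} if $EX^4=\infty$.

Let $U$ be uniform on $(0,1)$. Put $z_0=1$, and successively choose integers $n_k$ with $\log n_k\ge kz_{k-1}$ and put $z_k=n_k\log n_k$. Let $V$ be independent of $U$, equal to $z_k$ with probability $1/n_k$ for $k\ge1$, and equal to $1$ otherwise. Then $X=UV$ has a nonincreasing density on $(0,\infty)$, infinite variance, and finite moments of all orders in $(0,1)$. Take $n=n_k$. With probability tending to $1/e$, exactly one observation $X_i$ has $V_i=z_k$ and all others have $V_j\le z_{k-1}$. On this event (\ref{bounds}) gives
\[
nR_n\le4n\Theta\le\frac{4n^2z_{k-1}^2}{U_i^2z_k^2}\le\frac4{k^2U_i^2}.
\]
So $T_n=1+o_p(1)$ there by Lemma \ref{uncenter}, which proves the second statement.

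The variable $X=e^{1/U}$ has the decreasing density $1/(x\log^2x)$ on $(e,\infty)$. Here $\Theta\le n\exp(-2[1/U_{(1)}-1/U_{(2)}])$, and the term in square brackets divided by $n$ converges in distribution to a positive variable. Hence $n\Theta\to0$ and $T_n\to1$ in probability.
\end{pf}

\section{Proofs}\label{proofs}

We use two classical facts; see \cite[Sections IX.8 and XVII.5]{Feller}. First, sums of i.i.d.\ copies of a nondegenerate $V\ge0$ can be normed to a nondegenerate limit if and only if either $EV^2\ind{V\le x}$ is slowly varying, or $P(V>x)$ is regularly varying with index $-\beta\in(-2,0)$. The limit is then normal, or $\beta$-stable and totally skewed to the right, respectively. Second, $L(x)=EX^2\ind{|X|\le x}$ is slowly varying if and only if
\begin{equation}\label{DAN}
x^2H(x)/L(x)\to0,\qquad x\to\infty,
\end{equation}
and then $E|X|<\infty$. A tail that is regularly varying with index $-\alpha$ satisfies (\ref{DAN}) exactly if $\alpha\ge2$. So (\ref{DAN}) holds in cases (a)--(d) and fails in case (e).

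The letter $C$ denotes a finite positive constant that may change from line to line.

\subsection{Proof of Theorem \ref{main} if (\ref{DAN}) holds}

For $EX^8<\infty$ the limits follow from (\ref{second}). If $\varsigma=0$, then $Y$ is concentrated on the zeros of the quartic $\psi$. Since $N_1$ and $N_3$ are independent and nondegenerate, the quadratic form is negative with positive probability. A Gaussian quadratic form that is not almost surely zero is nondegenerate.

Now let $EX^8=\infty$. Conditions (c) and (d) are shift invariant, so we may assume $\mu=0$. We show that $T_n$ and $m_4/\sigma_n^4$ have the same limit laws.

Put $\sigma_n=\sigma$ if $EX^2<\infty$. Otherwise choose $\sigma_n\to\infty$ with $\sigma_n^2\sim L(d_n)$, where $d_n=\sqrt n\sigma_n$. Then $nH(d_n)\to0$ and $EX^4\ind{|X|\le d_n}=o(n\sigma_n^4)$. Chebyshev's inequality gives $m_2/\sigma_n^2\to1$ in probability and
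\begin{equation}\label{lln}
P_nX^2\ind{|X|\le y_n}=L(y_n)+o_p(\sigma_n^2)\qquad\text{for all }y_n\le d_n .
\end{equation}
With $z_n=(m_8/m_2)^{1/6}$ we claim
\begin{equation}\label{interp}
P_n|X|^k=o_p(m_2z_n^{k-2}),\qquad2<k<8 .
\end{equation}
For each $\epsilon\in(0,1)$ there are $y_n$ with $y_n/z_n\to0$ in probability and $P_nX^2\ind{|X|>y_n}\le(\epsilon+o_p(1))m_2$. For finite variance a large constant will do, because $m_8\to\infty$. For infinite variance choose $y_n,y_n'$ with $L(y_n)\sim(1-\epsilon)\sigma_n^2$ and $L(y_n')\sim(1-\epsilon/2)\sigma_n^2$. Slow variation makes this possible and gives $y_n'/y_n\to\infty$, while (\ref{lln}) gives $z_n^6\ge(\epsilon/2+o_p(1))y_n'^6$. By H\"older's inequality,
\[
P_n|X|^k\le m_2y_n^{k-2}+(\epsilon+o_p(1))^{(8-k)/6}m_2z_n^{k-2},
\]
and (\ref{interp}) follows.

Divide all observations by $\sigma_n$, and mark the quantities of an independent second sample by primes. Let $\zeta=(m_8+m_8')^{1/6}$. Then $m_1\to0$ and $m_2\to1$ in probability, and $P_n|X|^k=o_p(\zeta^{k-2})$ for $2<k<8$. As $m_4\ge m_2^2$, this forces $\zeta\to\infty$.

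Given the unordered pairs $\{X_i,X_i'\}$, the difference $m_k-m_k'$ is a sum with independent symmetric signs and variance at most $2(m_{2k}+m_{2k}')/n$. Hence
\[
\sqrt n\,(m_k-m_k')=\Op(\zeta^{k-1}),\qquad k=1,\dots,4 .
\]
View $T_n$ as a function of $(m_1,\dots,m_4)$. On the segment from this point to $(m_1',\dots,m_4')$ we have $M_2=1+o_p(1)$, $M_3=o_p(\zeta)$ and $M_4=o_p(\zeta^2)$. The four partial derivatives there are $o_p(\zeta^2)$, $o_p(\zeta^2)$, $o_p(\zeta)$ and $1+o_p(1)$. So $T_n-T_n'=m_4-m_4'+o_p(\zeta^3/\sqrt n)$.

Let $V_n^2=n^{-2}\sum(X_i^4-X_i'^4)^2$. Given the order statistics of both samples, $\sum X_i^4X_i'^4$ has mean $nm_4m_4'=o_p(n\zeta^6)$. Thus $V_n^2=(1+o_p(1))\zeta^6/n$ and
\begin{equation}\label{sym}
T_n-T_n'=m_4-m_4'+o_p(V_n).
\end{equation}
By the Paley--Zygmund inequality, $|m_4-m_4'|\ge V_n/2$ has probability at least $3/16$ given the unordered pairs. With (\ref{sym}) this yields, for every $x>0$,
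\[
\tfrac3{16}P(V_n>xa_n)\le P(|T_n-T_n'|>xa_n/4)+o(1),
\]
and the same bound holds with $m_4-m_4'$ on the right.

Suppose that $T_n/a_n$ or $m_4/a_n$ is tight after centering. Then $V_n=\Op(a_n)$, so $(T_n-m_4)-(T_n'-m_4')=o_p(a_n)$. By the symmetrization inequality, $T_n-m_4$ differs from its median by $o_p(a_n)$. In the original units, (\ref{conv}) therefore holds for some $b_n$ if and only if $\sum X_i^4/(n\sigma_n^4a_n)$ converges to $G$ after centering. The first classical fact, with $V=X^4$, completes the proof. \hfill$\Box$

\subsection{Preparations for the case that (\ref{DAN}) fails}

From now on (\ref{DAN}) fails, so $EX^2=\infty$. We use the Poisson representation of ordered observations, as in \cite{LePage}. Let
\[
Q(u)=\inf\{x\ge0:H(x)\le u\},\qquad q_n(u)=Q(u/n),\qquad u>0 .
\]
For $t>0$ let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate $t$. A sample of Poisson$(tn)$ size, ordered by modulus and padded with zeros, may be represented as $x_j=\pm q_n(\Gamma_j)$. The signs are independent marks whose laws depend on $\Gamma_j/n$. Denote the value of $R$ at these points by $R_{n,t}$.

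The double sum in (\ref{R2}) and $S_2$ both increase with the sample. By exchangeability, for sample sizes $m\le n$ the ratios of their values have means $m(m-1)/(n(n-1))$ and $m/n$, given that the denominators are positive. So
\begin{equation}\label{exch}
R_m/R_n\to1\quad\text{in probability, if }n\to\infty\text{ and }m/n\to1 .
\end{equation}
With Lemma \ref{uncenter} and the natural coupling this gives
\begin{equation}\label{poisson}
T_{\lfloor tn\rfloor}-1=(1+o_p(1))\,tn\,R_{n,t}.
\end{equation}

In the rest of this subsection we assume (\ref{conv}). Our aim is the two bounds on $Q$ in Lemma \ref{uniform}. Put
\[
\theta_n=(b_n-1)/a_n,\qquad c_n=a_n(1+|\theta_n|)/n,\qquad\epsilon_n=\sqrt{c_n}.
\]
Since $T_n\ge1$, the $\theta_n$ are bounded below. Along a subsequence with $\theta_n\to\theta$, both $R_n/c_n$ and $R_{n,1}/c_n$ converge in distribution to
\[
W=(G+\theta)/(1+|\theta|)\quad\text{if }\theta<\infty,\qquad W=1\quad\text{if }\theta=\infty .
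\]
As $W$ is never identically zero and $R\le1$, the $c_n$ are bounded. For the same reason (\ref{exch}) shows that $c_m/c_n$ is bounded along all sequences with $m/n\to1$. It is therefore bounded for large $n$ and $m/n$ in some fixed neighbourhood of $1$. By iteration, $c_{\lfloor tn\rfloor}/c_n$ is bounded away from $0$ and $\infty$. So for each $t$,
\begin{equation}\label{type}
\begin{minipage}{0.8\textwidth}
$R_{n,t}/c_n$ is tight, and each of its limits in distribution is a positive constant or an increasing affine image of $G$.
\end{minipage}
\end{equation}

Next we measure the weight of the largest observations. Let
\[
I_n(u)=\int_u^\infty q_n^2(v)\,dv,\qquad K_n(u)=u+\frac{I_n(u)}{q_n^2(u)}=nE\min\Big(1,\frac{X^2}{q_n^2(u)}\Big),\qquad\eta_n=\int_0^\infty e^{-K_n(u)}du,
\]
with $K_n=\infty$ where $q_n=0$. The function $K_n(u)=nK_1(u/n)$ is nondecreasing and at least $u$. Differentiating $\eta_n=n\int e^{-nK_1}$ with respect to $n$ shows $\eta_{n+1}-\eta_n=O(1/n)$. Since (\ref{DAN}) fails, there are arbitrarily large $x$ with $E\min(1,X^2/x^2)\le CH(x)$. For $n=\lfloor1/H(x)\rfloor$ we then have $q_n(1/2)\ge x$ and $K_n(1/2)\le C$. Hence $\limsup\eta_n>0$.

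For $u<v$ let $r_n=r_n(u,v)=q_n(v)/q_n(u)$. Call a subsequence {\em regular} if, along it and with infinite limits allowed,
\begin{itemize}
\item $\theta_n\to\theta$, $c_n\to c$, and $K_n\to K$ pointwise;
\item $r_n\to r$, and $r_n/\epsilon_n$ and $(1-r_n)/\epsilon_n$ converge, for almost all $u<v$.
\end{itemize}
These functions are monotone in each variable. By Helly's selection principle every subsequence has a regular subsequence.

Fix a regular subsequence, and let $u^*=\sup\{u:K(u)<\infty\}$, with $\sup\emptyset=0$. By dominated convergence, $\lim\eta_n>0$ if and only if $u^*>0$. The sum $\Sigma_n(u)=\sum_{\Gamma_j>u}x_j^2$ has mean $tI_n(u)$ and variance at most $tq_n^2(u)I_n(u)$. Consequently
\begin{align}
&\Sigma_n(u)=\Op(q_n^2(u))&&\text{for }u<u^*,\label{below}\\
&q_n^2(u)=o(I_n(u)),\quad\Sigma_n(u)=(t+o_p(1))I_n(u)&&\text{for }u>u^*.\label{above}
\end{align}
By the strong Markov property the same holds at stopping times such as $u=\Gamma_j$. In particular, on $\{\Gamma_1<u^*\}$ we have $\Theta=\Op(1)$, and hence $Z=\Op(c_n)$ by (\ref{bounds}). The first term of $Z$ now shows
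\begin{equation}\label{gap}
r_n(1-r_n)=O(\epsilon_n)\quad\text{for almost all }u<v\text{ with }u<u^* .
\end{equation}
If $c=0$, then $r\in\{0,1\}$ for these pairs. The next three lemmas treat the possible values of $u^*$ and $c$.

\begin{lemma}\label{light}
If $u^*=0$ and $\theta<\infty$, then $G$ is unbounded and has no atoms.
\end{lemma}

\begin{pf}
By (\ref{above}), $x_1^2/S_2\to0$ in probability. Take $t=2$ and split the points by fair coin tosses into two independent samples with $t=1$, marked by one and two primes. Let $\hat a=S_3/S_2$ and $V=\sum x_j^2(x_j-\hat a)^2=S_2^2R$, and let $D$ be the sum of $x_j^2(x_j-\hat a)$ over the first sample. Then
\[
V=V'+V''+D^2/S_2'+D^2/S_2'' .
\]
Given the pooled points, $S_2'$ has mean $S_2/2$ and variance at most $x_1^2S_2$, and $D$ has mean $0$ and variance at most $x_1^2V$. It follows that $R_{n,2}=(1+o_p(1))(R_{n,1}'+R_{n,1}'')/4$. By (\ref{type}), the sum $G+G'$ of two independent copies of $G$ is distributed as an affine image of $G$.

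If $G$ were bounded, the scale factor would be $2$ by comparing ranges and $\sqrt2$ by comparing variances. So $G$ is unbounded. Suppose its largest atom has mass $\pi>0$. Then $\sum_xP(G=x)P(G=s-x)=\pi$ for some $s$. This requires that $G$ be purely atomic with $P(G=s-x)=\pi$ for each atom $x$. Then $G$ takes finitely many values, a contradiction.
\end{pf}

\begin{lemma}\label{middle}
Let $u^*>0$, and let $c>0$ or $u^*<\infty$. Then $0$ is in the support of $W$, and $W$ is bounded or has an atom.
\end{lemma}

\begin{pf}
Take $t=1$. First let $c>0$, so that $W\le1/c$. If $r(u,v)>0$ for some pair, then (\ref{bounds}) gives $R_{n,1}\le1/(mr_n^2(u,v))$ on $\{u<\Gamma_1,\ \Gamma_m<v\}$, for any $m$. Otherwise $r=0$ almost everywhere, and on $\{\Gamma_2<u^*\}$ we have $R_{n,1}\le4\Theta=\Op(x_2^2/x_1^2)=o_p(1)$. Either way $0$ is in the support of $W$.

Now let $c=0$ and $u^*<\infty$. By (\ref{above}) the sequences $I_n(v)$ with $v>u^*$ are all asymptotically equivalent. Let $I_n$ be one of them. Letting $v\downarrow u^*$ we get $\Sigma_n(u^*)/I_n\to1$ in probability. Also $I_n=O(q_n^2(u))$ for $u<u^*$.

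On $\{\Gamma_1<u^*<\Gamma_2\}$ we thus have, in probability, $x_2/x_1\to0$ and $Z\sim\Theta\sim I_n/x_1^2=O(1)$. As $R_{n,1}\to0$, (\ref{bounds}) gives $\Theta\to0$ and $R_{n,1}\sim I_n/x_1^2$. Along a further subsequence the monotone functions $I_n/(c_nq_n^2(u))$ converge to some $k(u)$, and $R_{n,1}/c_n\to k(\Gamma_1)$ on this event. By tightness, $k$ is finite on $(0,u^*)$. Moreover $k(u)=r^2(u,v)k(v)$ with $r\in\{0,1\}$ for almost all $u<v<u^*$. So outside a null set $k$ takes at most one positive value, and $W$ has an atom.

If $k$ vanishes on a set of positive measure, $W$ has an atom at $0$. Otherwise $r=1$ for almost all $u<v<u^*$, and by (\ref{gap}) we can fix such a pair with $1-r_n(u,v)=O(\epsilon_n)$. Consider the event that $(0,u^*)$ contains exactly $m$ points, all in $(u,v)$. With conditional probability tending to $1$ they carry the same sign, since otherwise $Z\ge4-o(1)$, whereas $Z=\Op(c_n)$. So with conditional probability tending to $1$, $Z\le Cmc_n$ and $1+\Theta\ge m/2$, where $C$ does not depend on $m$. Then $R_{n,1}/c_n\le4C/m$. As $m$ is arbitrary, $0$ is in the support of $W$.
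\end{pf}

The next proof excludes a lacunary structure of the largest observations. It is reminiscent of the study of ties for first place in \cite{Baryshnikov}.

\begin{lemma}\label{heavy}
If $u^*=\infty$, then $c>0$ and $\liminf r_n(u,v)>0$ for all $u<v$.
\end{lemma}

\begin{pf}
Call $u$ and $v$ {\em comparable} if $\log(q_n(u)/q_n(v))$ is bounded, and {\em tied} if it is $o(\epsilon_n)$. Both are equivalence relations whose classes are intervals, and tied points are comparable. If $r_n(u,v)\to1$, then $v\le K(u)<\infty$. So tie classes are bounded. If $c=0$, comparability classes are bounded too, by (\ref{gap}). Define
\[
B(u)=\inf\{v:q_n(v)=o(\epsilon_nq_n(u))\}\in[u,\infty].
\]
This function is nondecreasing and constant on comparability classes.

For almost all $u<w<w'$ lying in three different comparability classes we have $r_n(u,w)\to0$ and, by (\ref{gap}), $r_n(w,w')=O(\epsilon_n)$. Hence $B(u)\le w'$. If $u$ is not in the closure of a class of positive length, such pairs $w,w'$ have positive measure in every right neighbourhood of $u$. Therefore
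\begin{equation}\label{Bu}
B(u)=u\quad\text{for almost all }u\text{ outside the comparability classes of positive length.}
\end{equation}
The same observation gives $B<\infty$ almost everywhere if $c=0$. If $c>0$ and some pair is not comparable, then $r=0$ on a set of positive measure, so $B<\infty$ on a set of positive measure. It thus suffices to prove that $B=\infty$ almost everywhere.

Let $E_n$ be the event that, for every $j$ with $\Gamma_j<B(\Gamma_1)$, the point $\Gamma_j$ is tied with $\Gamma_1$ and $x_j$ has the sign of $x_1$. On $E_n$ the finitely many tied points contribute $o(c_n)$ to $Z$. The points beyond $B(\Gamma_1)$ contribute $o_p(c_n)$, by (\ref{below}) at the first of them. Off $E_n$, either a tied point has the opposite sign, so that $Z\ge4-o(1)$, or some $\Gamma_j<B(\Gamma_1)$ is not tied with $\Gamma_1$. At such a pair $r_n/\epsilon_n$ and $(1-r_n)/\epsilon_n$ almost surely have positive limits, so $\liminf Z/c_n>0$. Since $\Theta=\Op(1)$, every limit $W_t$ of $R_{n,t}/c_n$ satisfies $P(W_t=0)=\lim P(E_n)$.

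Let $J$ run through the tie classes of positive length, let $B_J$ be the value of $B$ on $J$, and let $N$ be the complement of their union. Along a further subsequence, the expected numbers of positive and of negative $x_j$ with $\Gamma_j\in J$ converge to $t\lambda_J^+$ and $t\lambda_J^-$, where $\lambda_J^++\lambda_J^-$ is the length of $J$. Splitting according to the position of $\Gamma_1$ we find
\[
P(W_t=0)=\int_Nte^{-tB(u)}du+\sum_{J,\pm}e^{-tB_J}\big(e^{t\lambda_J^\pm}-1\big)=t\int_0^\infty e^{-tv}\rho(dv).
\]
Here $\rho$ is the image under $B$ of Lebesgue measure on $N\cap\{B<\infty\}$, plus the Lebesgue measures on the intervals $(B_J-\lambda_J^\pm,B_J)$ with $B_J<\infty$.

Suppose $B<\infty$ on a set of positive measure. Then $\rho\ne0$, and every $W_t$ has an atom at its left end point $0$. By (\ref{type}) its mass is the mass $\pi\in(0,1)$ of $G$ at its left end point, for all $t$. By uniqueness of Laplace transforms, $\rho$ is $\pi$ times Lebesgue measure. Since $\pi<1$, no $B_J$ is finite and $\{u\in N:B(u)=u\}$ is a null set. Since $\rho$ has no atoms, $N\cap\{B<\infty\}$ meets each comparability class in a null set. With (\ref{Bu}) this gives $\rho=0$, a contradiction.
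\end{pf}

\begin{lemma}\label{uniform}
If (\ref{conv}) holds and (\ref{DAN}) fails, then $\liminf c_n>0$ and, for all small $u$,
\begin{equation}\label{Qbounds}
\int_u^\infty Q^2(v)\,dv\le CuQ^2(u),\qquad Q(u)\le CQ(2u).
\end{equation}
\end{lemma}

\begin{pf}
Regular subsequences with $u^*>0$ exist, because $\limsup\eta_n>0$. By Lemma \ref{heavy}, each of them satisfies the conditions of Lemma \ref{middle}. So $W\ne1$, the variable $G$ is bounded or has an atom, and $\theta$ equals the finite number $\theta_0=-\inf{\rm supp}\,G$.

Suppose $\liminf\eta_n=0$. Since $\eta_{n+1}-\eta_n\to0$, every small $\eta>0$ is the limit of $\eta_n$ along a regular subsequence, on which $\theta_n\to\theta_0$. A diagonal choice gives a regular subsequence with $\eta_n\to0$ and $\theta_n\to\theta_0$. This contradicts Lemma \ref{light}.

So $u_0=\frac12\liminf\eta_n$ is positive. From $\eta_n\le u_0+\int_0^\infty\exp(-\max\{u,K_n(u_0)\})\,du$ we see that $K_n(u_0)=nK_1(u_0/n)$ is bounded for large $n$. By monotonicity $K_1(u)\le Cu$ for small $u$, which is the first bound. Now $u^*=\infty$ on every regular subsequence. Lemma \ref{heavy} shows that $\liminf c_n>0$ and that $q_n(1)/q_n(4)$ is bounded for large $n$, which gives the second bound.
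\end{pf}

\subsection{Proof of Theorem \ref{main} if (\ref{DAN}) fails}

We first describe the limits of $R_{n,t}$ under (\ref{Qbounds}) alone. Every subsequence has a further subsequence along which $q_n(u)/q_n(1)\to q(u)\in(0,\infty)$ for all $u$, and along which $nP(X/q_n(1)\in\cdot\,)$ converges vaguely on $\mathbb R\setminus\{0\}$ to a measure $\nu$. By Fatou's lemma, $q$ satisfies (\ref{Qbounds}) for all $u>0$. The image of $\nu$ under $y\mapsto|y|$ is the image of Lebesgue measure under $q$. So $\nu$ is infinite and $\int\min(1,y^2)\,\nu(dy)<\infty$.

The first bound in (\ref{Qbounds}) says $-I_n'(u)/I_n(u)\ge1/(Cu)$. Hence $I_n(v)\le Cv^{-1/C}q_n^2(1)$ for $v\ge1$ and large $n$, so small points contribute uniformly little to $S_k/q_n^k(1)$, $k=2,3,4$. Along the subsequence we conclude that
\begin{equation}\label{limit}
R_{n,t}\tod R^{(t)}\qquad\text{for all }t>0,
\end{equation}
where $R^{(t)}$ is the value of $R$ at a Poisson process with intensity $t\nu$. Moreover,
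\begin{equation}\label{support}
{\rm supp}\,R^{(t)}=\text{closure of }\{R(y_1,\dots,y_m):m\ge1,\ y_i\in{\rm supp}\,\nu\setminus\{0\}\}.
\end{equation}
Indeed, $R^{(t)}$ is a limit of such values. Conversely, with positive probability the process has one point near each $y_i$ while its other points have an arbitrarily small sum of squares. The set (\ref{support}) is compact, contains $0$ and positive numbers, and does not depend on $t$.

Under (e), Karamata's theorem gives (\ref{Qbounds}), and $\nu=\nu_{\alpha,p}$ along the whole sequence. Sufficiency follows from (\ref{poisson}), (\ref{limit}) and (\ref{support}).

For necessity assume (\ref{conv}). By Lemma \ref{uniform} and (\ref{type}), each $R^{(t)}$ is distributed as an increasing affine image of $G$. These images have the same compact support, so {\em the law of $R^{(t)}$ does not depend on $t$}.

\begin{lemma}\label{rigid}
Let $q$ and $\nu$ be as above, and let the law of $R^{(t)}$ be the same for all $t$. Then $\nu=\nu_{\alpha,p}$ for some $0<\alpha<2$ and $0\le p\le1$. Moreover, $\lambda^{\alpha/2}P(R^{(t)}<1/\lambda)$ has a positive finite limit as $\lambda\to\infty$, and $\alpha$ and $ER^{(t)}$ together determine $(2p-1)^2$.
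\end{lemma}

\begin{pf}
Let $x_j=\pm q(\Gamma_j)$ now denote the points of the limit process. Put
\[
\xi_t=\sum_jx_j^2,\qquad h(x)=\nu\{y:y^2>x\},\qquad\Psi(s)=\int(1-e^{-sy^2})\,\nu(dy),
\]
so that $Ee^{-s\xi_t}=e^{-t\Psi(s)}$. For some $\gamma>0$,
\begin{equation}\label{h}
C^{-1}\lambda^\gamma h(x)\le h(x/\lambda)\le C\lambda h(x),\qquad x>0,\ \lambda\ge1 .
\end{equation}
The lower bound follows by iterating $h(x/C^2)\ge2h(x)$, a consequence of $q(u)\le Cq(2u)$. For the upper bound, let $u\downarrow h(x)$ in $h(x/\lambda)\le u+(\lambda/x)\int_u^\infty q^2\le(1+C\lambda)u$. In particular $h>0$. Also $\Psi(s)\ge h(1/s)/2$ grows at least like a power of $s$, so $E\xi_t^{-1}<\infty$.

\medskip\noindent{\em Step 1: the lower tail.}
Mecke's formula \cite[Theorems 4.1 and 4.4]{Last} computes the mean of a sum over $k$-tuples of distinct Poisson points by adding $k$ points to the process and integrating them against the intensity. With $k=1$ it gives, for $\lambda\ge1$,
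\[
P(\Theta<1/\lambda)=E\sum_j\ind{x_j^2>\lambda(\xi_t-x_j^2)}=tEh(\lambda\xi_t)=:f_t(\lambda).
\]
Let $F(\lambda)=P(R^{(t)}<1/\lambda)$. We claim that for each $z>1$ and large $\lambda$,
\begin{equation}\label{sandwich}
f_t(z\lambda)\le F(\lambda)\le f_t(\lambda/z)+o(h(\lambda)).
\end{equation}
We have $|x_j/x_1|\le\sqrt\Theta$ for $j\ge2$. So by (\ref{bounds}) there is $d>0$ such that $1/z\le R^{(t)}/\Theta\le z$ whenever $\Theta\le d$. It remains to show $P(R^{(t)}<1/\lambda,\ \Theta>d)=o(h(\lambda))$.

Given $\Gamma_1=u$, $\Theta$ is a Poisson sum with terms in $[0,1]$ and mean at most $Ctu$. Hence $E(e^{s\Theta}\,|\,\Gamma_1=u)\le\exp((e^s-1)Ctu)$, and $Ee^{s\Theta}<\infty$ for small $s>0$. Let $M=\lceil\log^2\lambda\rceil$. Outside an event of probability $o(1/\lambda)=o(h(\lambda))$ we have $1+\Theta\le M$ and $\Gamma_{4M+1}\le M^2$.

If in addition $R^{(t)}<1/\lambda$, then $Z\le M^3/\lambda$. So the points with $|x_j|<|x_1|/2$ have sum of squares at most $4M^3x_1^2/\lambda$. For large $\lambda$ and $\Theta>d$ this forces $|x_2|\ge|x_1|/2$. At most $4M$ points have $|x_j|\ge|x_1|/2$, and therefore
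\[
M^{-C}\le q^2(M^2)\le x_{4M+1}^2\le16M^3x_2^2/\lambda .
\]
Thus two points have squares exceeding $\lambda M^{-C}$. By (\ref{h}) this has probability at most $t^2h^2(\lambda M^{-C})=o(h(\lambda))$, which proves (\ref{sandwich}).

\medskip\noindent{\em Step 2: the moduli.}
We average (\ref{sandwich}) around points where $h$ is large, in the spirit of the P\'olya peaks used for Mercerian theorems \cite[Section 2.5 and Chapter 5]{Bingham}. Let
\[
\beta=\liminf_{\lambda\to\infty}\frac{-\log h(\lambda)}{\log\lambda}\in[\gamma,1],
\]
and choose $y_k\ge k^2$ with $h(e^{y_k})\ge\exp(-\beta y_k-y_k/(2k))$. Define
\[
w_k(y)=e^{\beta y-|y-y_k|/k},\qquad\Lambda_k(f)=\frac{\int_0^\infty f(e^y)w_k(y)\,dy}{\int_0^\infty h(e^y)w_k(y)\,dy}.
\]
The denominator is finite by the definition of $\beta$. Integration over $(y_k-1,y_k)$ shows that it is at least $\exp(-2-y_k/(2k))$. On bounded sets $w_k=O(e^{-y_k/k})$, so these contribute nothing in the limit. In particular $\Lambda_k(f)\to0$ for locally bounded $f=o(h)$.

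Furthermore $w_k(y-s)/w_k(y)\to e^{-\beta s}$ uniformly in $y$. Hence $\Lambda_k(h(z\,\cdot))\to z^{-\beta}$ for each $z>0$, and by (\ref{h}) these numbers are at most $1+C/z$. Since $E\xi_t^{-1}<\infty$, dominated convergence gives $\Lambda_k(f_t(z\,\cdot))\to z^{-\beta}tE\xi_t^{-\beta}$. Applying $\Lambda_k$ to (\ref{sandwich}) and letting $z\downarrow1$, we obtain
\[
\lim_k\Lambda_k(F)=tE\xi_t^{-\beta}=\frac t{\Gamma(\beta)}\int_0^\infty s^{\beta-1}e^{-t\Psi(s)}ds .
\]
The left side does not depend on $t$. By uniqueness of Laplace transforms, the increasing function $\Psi$ maps the measure $s^{\beta-1}ds$ to a multiple of Lebesgue measure. So $\Psi(s)$ is a multiple of $s^\beta$. As $\Psi(s)=s\int_0^\infty e^{-sx}h(x)\,dx=o(s)$ for $s\to\infty$, we have $\beta<1$, and $h(x)$ is a multiple of $x^{-\beta}$.

Put $\alpha=2\beta$. Since $q$ is monotone and $q(1)=1$, we get $q(u)=u^{-1/\alpha}$ and $h(x)=x^{-\beta}$. Now (\ref{sandwich}) gives $\lambda^\beta F(\lambda)\to E\xi_1^{-\beta}$.

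\medskip\noindent{\em Step 3: the signs.}
Let $\phi_k(s)=\int y^ke^{-sy^2}\nu(dy)$. Use (\ref{R2}), the identity $\xi_t^{-3}=\frac12\int_0^\infty s^2e^{-s\xi_t}ds$, and Mecke's formula for pairs. This yields
\[
ER^{(t)}=\frac{t^2}2\int_0^\infty s^2\big(\phi_2\phi_4-\phi_3^2\big)(s)\,e^{-t\Psi(s)}ds .
\]
The left side is constant in $t$, and $t^2\int_0^\infty\Psi\Psi'e^{-t\Psi}ds=1$. Uniqueness of Laplace transforms gives
\begin{equation}\label{phi}
s^2(\phi_2\phi_4-\phi_3^2)=2\,\Psi\Psi'\,ER^{(1)} .
\end{equation}
Here $\phi_2=\Psi'$ and $\phi_4=-\Psi''$, so $\phi_3^2$ is a multiple of $s^{2\beta-3}$. By continuity $\phi_3$ is a multiple of $s^{\beta-3/2}$. So $\phi_3(s)=(2p-1)\int|y|^3e^{-sy^2}\nu(dy)$ for a constant $p\in[0,1]$. One more Laplace inversion shows $\nu=\nu_{\alpha,p}$, and (\ref{phi}) determines $(2p-1)^2$.
\end{pf}

It remains to show that $\alpha$ and $p$ do not depend on the subsequence. All subsequential limits $R^{(1)}$ are increasing affine images of $G$ with left end point $0$, so they agree up to scale. By Lemma \ref{rigid} their lower tails fix $\alpha$. Hence $nH(xq_n(1))\to x^{-\alpha}$ along the whole sequence, and $H$ is regularly varying with index $-\alpha$.

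By (\ref{support}) all limits with $0<p<1$ have the same support. They therefore have the same law, and so the same value of $(2p-1)^2$. It follows that $p_n=nP(X>q_n(1))$ has at most four limit points. Since $nH(q_n(1))\to1$,
\[
|p_{n+1}-p_n|\le H(q_{n+1}(1))+n\big[H(q_n(1))-H(q_{n+1}(1))\big]\to0 .
\]
So the limit points of $p_n$ form an interval, and $p_n$ converges to some $p$. By monotonicity $P(X>x)/H(x)\to p$, which is (e). \hfill$\Box$

\end{document}
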